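# Optimal Routing Trees for Similarity Search on Randomly Incomplete Data: A Hypercontractivity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity search on incomplete data usually starts by estimating the whole inner product matrix, which takes quadratic time. We determine how much of this work a tree index can avoid. The $n$ samples and the query are arbitrary points of $[-1,1]^d$ with $d\ge C\log n$, and entries are missing completely at random at a fixed, known rate $r$. Accuracy refers to the complete vectors, up to an arbitrarily small additive slack.

For every continuous cost that is a sum over features, we show that the worst database is exactly as hard as the worst i.i.d. one. A data-dependent index attains the resulting space–time exponents, and no routing tree improves them, whatever its preprocessing.

For maximum inner product search with additive error $\alpha$, we compute the optimal exponent $\rho$ (space $n^{1+\rho}$, query time $n^\rho$) at every missing rate. It equals the exponent of zero filling exactly when $r\le(2+2\alpha)/(3+2\alpha)$. As $r\to1$, the saving $1-\rho$ is asymptotic to $\log(1+\alpha)/\log\frac1{1-r}$, whereas zero filling saves only $O(1-r)$. For $c$-approximate Euclidean search, the same values hold with $\alpha=1-c^{-2}$ up to this threshold and in this limit. All results are asymptotic in $n$.

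## CCS Concepts

• **Information systems** → **Information retrieval**; • **Theory of computation** → *Nearest neighbor algorithms*; • **Mathematics of computing** → *Information theory*.

## Keywords

Incomplete Data, Maximum Inner Product Search, Nearest Neighbor Search, Data-Dependent Hashing, Hypercontractivity

## 1 Introduction

Inner products of incomplete samples are often estimated in order to retrieve neighbors. The eigenvalue correction method of [1], for example, is judged by its recall in maximum inner product search (MIPS) and nearest neighbor search (NNS), with up to 80% of the entries missing. On complete data, these tasks are solved approximately by an index that inspects few samples [2], and the best exponents of hashing-based indexes are known [3, 4, 5]. We develop the corresponding theory when both the database and the query are incomplete.

Existing methods for incomplete data rely on **matrix estimation**, through calibration [6, 7], eigenvalue correction [1] or direct estimation of matrix products [8]. As search methods they have two drawbacks. **(1) Quadratic Cost:** they form all $n^2$ similarities, and so does the scalable variant in [1]. **(2) Indirect Guarantees:** a small Frobenius error does not certify the answer to a given query, and the error bounds of [1] concern i.i.d. entries.

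A second line of work studies **sublinear indexes**. Andoni and Razenshteyn [3] reduce worst-case Euclidean search to random data, and [4] gives the full space–time trade-off. Dubiner [9] describes optimal bucketing for a known i.i.d. model. Christiani and Pagh [10] and Ahle and Knudsen [11] design filters for set similarity. Partial-match structures [12] allow wildcards but look for exact agreement. Two gaps remain. **(1) Loss of the Mask:** the Euclidean reduction uses only the geometry of the filled-in vectors, which we show to be wasteful at high missing rates. **(2) Model Dependence:** filters tuned to one distribution carry no optimality guarantee on an arbitrary database.

This leaves two questions:

> **Q1.** *How does missingness change the cost of search on i.i.d. data?*
> **Q2.** *Can an arbitrary incomplete database be searched at the same cost?*

Section 3 answers Q1 through the hypercontractivity of a single feature. Section 4 answers Q2 affirmatively. Our contributions are the following.

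• **Reduction to I.I.D. Data:** For every continuous feature-wise cost on bounded data with $d\ge C\log n$, we build an index for arbitrary databases with the exponents of the hardest i.i.d. model, up to a small additive slack in accuracy (Theorem 4).

• **Matching Lower Bound:** These exponents are optimal among routing trees, a class that allows arbitrary data-dependent preprocessing and contains our index (Theorems 2 and 5).

• **Explicit Price of Missingness:** We find the exponent of MIPS at all missing rates. We find that of NNS at all rates up to $2/3$, and asymptotically as the rate tends to one (Theorem 6). For MIPS, the zero-filling exponent stops being optimal at a sharp threshold between $2/3$ and $4/5$.

**Notations.** The missing rate is $r\in(0,1)$, and $p=1-r$. The observed version of $x$ is $x^o$, with the symbol $*$ at missing entries. A law $P$ of a pair $(X,Y)$ has marginals $P_X,P_Y$, and $P^\otimes=P_X\otimes P_Y$. Distances between laws are $\ell_1$ distances.

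## 2 Preliminaries

### 2.1 Similarity Search on Incomplete Data

The samples $x_1,\dots,x_n$ and the query $q$ are arbitrary points of $[-1,1]^d$, fixed before the masks are drawn. Under missingness completely at random (**MCAR**), each entry of each of these $n+1$ vectors is observed independently with a known probability $p$.

A *task* consists of a continuous cost $\kappa:[-1,1]^2\to[0,\infty)$ and constants $\lambda\ge1$, $\Delta\ge0$. Put $K(x,q)=\frac1d\sum_j\kappa(x_j,q_j)$. An answer $i$ is *$\varepsilon$-valid* if

$$K(x_i,q)\le\lambda\min_kK(x_k,q)+\Delta+\varepsilon. \tag{1}$$

Validity is thus measured on the complete vectors. We focus on two tasks.

- **MIPS with additive error $\alpha\in(0,1)$:** $\kappa(x,y)=1-xy$, $\lambda=1$, $\Delta=\alpha$.
- **NNS with factor $c>1$:** $\kappa(x,y)=(x-y)^2$, $\lambda=c^2$, $\Delta=0$. For this task we set $\alpha=1-c^{-2}$.

### 2.2 Zero Filling's Limitation

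Take random sign vectors, one of which has correlation $\alpha$ with the query. After missing entries are replaced by zero, this pair has cosine about $p\alpha$, and the other pairs are nearly orthogonal. Optimal spherical hashing [3, 4] then has exponent

$$\rho_{\rm fill}=\frac{1-p\alpha}{1+p\alpha}. \tag{2}$$

Its saving over a linear scan is $1-\rho_{\rm fill}\le2p\alpha$, which vanishes linearly in $p$.

### 2.3 Routing Trees

A *routing tree of width $w$* has depth and out-degree at most $w$. Each node carries a $w$-bit label and a list of at most $w$ candidates. The tree may be any function of the observed database.

A search starts at the root. At a visited node, a routing rule selects the children to enter. The rule is arbitrary but fixed in advance, and it sees only the observed query and the labels and child positions on the path from the root. The answer must be listed at a visited node. Construction and routing may share randomness.

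A scheme has *size* $S$ and *time* $T$ if, on every input, the expected number of nodes is at most $S$ and the expected number of visited nodes is at most $T$.

When $d=n^{o(1)}$, width $n^{o(1)}$ accommodates hash tables stored as tries, filter trees and data-dependent partition trees. The model excludes searches that carry information between branches, such as graph-based methods. It also excludes batch algorithms based on fast matrix multiplication [13].

## 3 Similarity Search for I.I.D. Data

We first identify the i.i.d. models that make a task difficult (Section 3.1). We then give filters for them (Section 3.2), prove a lower bound (Section 3.3) and solve the binary case (Section 3.4).

### 3.1 Hard Laws and Hypercontractivity

Call a finitely supported law $P$ on $[-1,1]^2$ *hard* if

$$\Gamma(P):=\mathbb E_{P^\otimes}\kappa-\lambda\,\mathbb E_P\kappa-\Delta>0.$$

Suppose the features of one sample and the query are drawn from a hard $P$, and the other samples are drawn independently from $P_X$. In high dimension, only the planted sample is then valid.

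Let $P^o$ be the law of the pair $(X^o,Y^o)$ obtained by erasing $X$ and $Y$ independently with probability $r$. Its *hypercontractivity ribbon* [14, 15], denoted $\mathcal R(P)$, is the set of $(a,b)\in[0,1]^2$ such that

$$\mathbb E\big[F(X^o)^aG(Y^o)^b\big]\le\big(\mathbb EF(X^o)\big)^a\big(\mathbb EG(Y^o)\big)^b\quad\text{for all }F,G>0. \tag{3}$$

The ribbon is closed, and it is convex by Hölder's inequality. Inequality (3) extends to nonnegative functions by continuity.

A space exponent $\sigma\ge1$ and a time exponent $\tau\ge0$ are *feasible for $P$* if

$$(1-b)\sigma+b\tau\ge a\quad\text{for all }(a,b)\in\mathcal R(P). \tag{4}$$

In particular, $(1+\rho,\rho)$ is feasible exactly when

$$\rho\ge\rho(P):=\max_{(a,b)\in\mathcal R(P)}(a+b-1).$$

### 3.2 Filters for Incomplete I.I.D. Data

A filter reads $\ell$ features. It accepts a sample if the observed word lies in a set $A$, and a query if the word lies in a set $B$. Words may contain $*$, so a filter can use the mask. The following duality is in the spirit of [9, 11] and is proven in Appendix A.1.

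**Lemma 1 (Filters for a Feasible Pair).** *Let $(\sigma,\tau)$ be feasible for $P$, let $\sigma'>\sigma$ and $\tau'>\tau$, and put $Q=P^o$. There are a length $\ell$ and sets $A,B$ of words with*

$$Q^\ell(A\times B)>Q_X^\ell(A)^{\sigma'},\qquad Q^\ell(A\times B)>Q_Y^\ell(B)\,Q_X^\ell(A)^{\tau'}.$$

### 3.3 Optimality Analysis

Expansion and hypercontractivity are standard tools for search lower bounds [4, 16]. The bound of [4] for lists of points treats lists chosen independently of the database, and [5] treats data-dependent hash families of small description size. Combining these ideas gives a trade-off for whole data-dependent trees, proven in Appendix A.2.

**Theorem 2 (Lower Bound for Routing Trees).** *For every hard law $P$ there are $\varepsilon_0,C>0$ with the following property. Let $n\ge2$ and $d\ge C\log n$. Suppose a routing tree scheme of width $w$, size $S$ and time $T$ returns an $\varepsilon_0$-valid answer with probability at least $1/2$ on every input under MCAR. Then*

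$$S^{1-b}T^{b}\ge\frac{n^a}{36w^3}\quad\text{for all }(a,b)\in\mathcal R(P).$$

### 3.4 Exponent of Incomplete Binary Data

Let $W_\alpha$ be the law of two uniform signs with correlation $\alpha\in(0,1)$. Let $Z$ equal $0$ with probability $1-p$, and $\pm1$ with probability $p/2$ each. For $u\ge2$ define

$$\varphi_p(u)=\sup_{t>0}\frac{\big(\mathbb E|1+tZ|^u\big)^{2/u}-1}{t^2}.$$

**Theorem 3 (Exponent for Incomplete Binary Data).**

*(i) The equation $\varphi_p(u)=1/\alpha$ has a unique root $u_*>2$, which is continuous in $\alpha$, and*

$$\rho(W_\alpha)=\rho_0(\alpha,p):=1-2/u_*.$$

*(ii) We have $\rho_0\le\rho_{\rm fill}$, with equality if and only if $p\ge1/(3+2\alpha)$.*

*(iii) We have $1-\rho_0\ge\log(1+\alpha)/\log(2/p)$. For fixed $\alpha$ and $p\to0$, $1-\rho_0\sim\log(1+\alpha)/\log(1/p)$.*

The proof is in Appendix A.3. The logarithm has a simple cause. A filter can demand that a feature be observed and positive. This shrinks the database by a factor $2/p$ and favors the true neighbor by a factor $1+\alpha$, with no dilution by $p$.

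## 4 Similarity Search for Non-I.I.D. Data

We now remove all distributional assumptions on the data. We describe the index (Section 4.1), show that it is optimal (Section 4.2) and evaluate its exponents (Section 4.3).

### 4.1 Proposed Index for Arbitrary Incomplete Data

Round the entries to a finite grid $\mathcal A\subset[-1,1]$, and let $\mathcal O=\mathcal A\cup\{*\}$. Encode $x_i^o$ by the one-hot array $e_i\in(\mathbb R^{\mathcal O})^d$, with inner product $\langle y,z\rangle=\frac1d\sum_j y_j^\top z_j$.

Each node has a set $D$ of samples and a *center* $\mu=(\mu_j)_{j\le d}$, where $\mu_j$ is a law on $\mathcal O$. The center is a guess that feature $j$ is distributed as $\mu_j$, independently of the other features. Samples that deviate from the guess in a common direction receive a better center, and this can happen only a bounded number of times. The remaining samples behave like independent data on short tuples of features.

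The recentering step follows [3], with a potential argument as in weak regularity [17]. Carrying it out on one-hot encodings keeps the whole distribution of each feature, including its mask.

The constants $\delta,\xi,\gamma$ and the number $L=O(\log n)$ are fixed in Appendix A.4. So is a finite bank of filters $(\ell_k,A_k,B_k)$, each with parameters $N_k,V_k,\theta_k$. We use two further definitions.

- Partition the laws on $\mathcal O$ into $H$ cells of diameter at most $\delta$. A *class* is a nonempty set $J$ consisting of all features whose $\mu_j$ lie in one cell.
- A sample $i$ is an *outlier* if $\big|\frac1d\sum_{j\in J}(e_{ij}(o)-\mu_j(o))\big|>\xi$ for some class $J$ and symbol $o$.

---

**Algorithm 1 Index Construction**

**Input:** a nonempty set $D$ and a center $\mu$. At the root, $D$ is the database and each $\mu_j$ is uniform.

1. Draw $L$ *pivots* independently and uniformly from $D$. Store them as the node's candidates.
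2. Send each non-pivot $i$ to the child of the first pivot $z$ with $\langle e_i-\mu,e_z-\mu\rangle\ge\gamma$, if there is one. This *pivot child* has center $\mu+\frac\gamma2(e_z-\mu)$. Let $D_0$ be the set of remaining non-pivots.
3. Create a *remainder child* with center $\mu$. It holds $D_0$ if $|D_0|\le|D|/2$, and otherwise the outliers in $D_0$. Discard it if it has more than $|D|/2$ samples.
4. For each class $J$ and filter $k$, draw $N_k$ independent uniform tuples from $J^{\ell_k}$. Each tuple has a *filter child* with center $\mu$, holding the samples of $D_0$ whose word lies in $A_k$. Discard it if it has more than $\theta_k|D|$ samples.
5. Recurse on all nonempty children.

---

**Algorithm 2 Search**

**Input:** the observed query $q^o$ and $O(\log n)$ independent trees.

1. At each visited node, collect the candidates and enter the pivot children and the remainder child.
2. For each $(J,k)$, find the tuples on which the word of $q^o$ lies in $B_k$. If there are at most $V_k$ of them, enter their children.
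3. Return the candidate minimizing $K_i^o=\frac1{p^2d}\sum_j\kappa(x_{ij},q_j)$, where the sum runs over jointly observed features.

---

**Theorem 4 (Index for Arbitrary Incomplete Data).** *Fix a task, $p$ and $\varepsilon>0$, and let $(\sigma,\tau)$ be feasible for every hard law. There is $C$ such that the following holds for all large $n$ and all $d\ge C\log n$. For every database of at most $n$ points and every query, Algorithm 2 returns an $\varepsilon$-valid answer with probability at least $1-n^{-3}$ under MCAR. The index*

- *occupies $O(nd+n^{\sigma+\varepsilon})$ words,*
- *is built in time $O(dn^{\sigma+\varepsilon})$, and*
- *answers a query in time $O(dn^{\tau+\varepsilon})$.*

*It is a routing tree of size $O(n^{\sigma+\varepsilon})$, time $O(n^{\tau+\varepsilon})$ and width polylogarithmic in $nd$.*

**Remark.** *The proof, in Appendix A.4, obtains the filter bank by compactness. The constants depend on the task and on $p,\sigma,\tau,\varepsilon$, and we do not estimate them.*

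### 4.2 Optimality Analysis

Call $(\sigma,\tau)$ *attainable* if, for every $\varepsilon>0$, routing trees of width $n^\varepsilon$, size $O(n^{\sigma+\varepsilon})$ and time $O(n^{\tau+\varepsilon})$ return $\varepsilon$-valid answers with probability at least $1/2$. This is required under MCAR, on all inputs with $n$ large and $C_\varepsilon\log n\le d\le n$.

**Theorem 5 (Optimal Space–Time Trade-off).** *A pair $\sigma\ge1$, $\tau\ge0$ is attainable if and only if it is feasible for every hard law. In particular, the least $\rho$ for which $(1+\rho,\rho)$ is attainable is*

$$\rho^*=\sup_{P\text{ hard}}\rho(P),$$

*with $\rho^*=0$ if no law is hard.*

Sufficiency is Theorem 4. If (4) fails for some hard law, Theorem 2 rules out the pair once $\varepsilon$ is small.

### 4.3 Exponents of MIPS and NNS

It remains to evaluate the supremum. The proof is in Appendix A.5.

**Theorem 6 (Optimal Exponents of Routing Trees).**

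*(i) For MIPS with additive error $\alpha$, $\rho^*=\rho_0(\alpha,p)$ for every $p\in(0,1)$.*

*(ii) For NNS with factor $c$ and $\alpha=1-c^{-2}$, we have $\rho_0(\alpha,p)\le\rho^*\le\rho_{\rm fill}$. Hence*

$$\rho^*=\frac{rc^2+(1-r)}{(2-r)c^2-(1-r)}\qquad\text{whenever } r\le\frac{2+2\alpha}{3+2\alpha}.$$

*(iii) For both tasks, with $\alpha$ fixed and $p\to0$, $1-\rho^*\sim\log(1+\alpha)/\log(1/p)$.*

As $r\to0$, part (ii) recovers the exponent $1/(2c^2-1)$ of [3]. For fixed $r<0.8$ and $c\to\infty$, it tends to $r/(2-r)$ instead of $0$. A coarser approximation therefore cannot compensate for missing entries.

**Table 1: Exponents of MIPS for $\alpha=3/4$, from Eq. (2) and Theorems 3 and 6.**

| Missing rate $r$ | 20% | 50% | 75% | 99% | 99.9% |
|---|---|---|---|---|---|
| Zero filling | 0.250 | 0.455 | 0.684 | 0.985 | 0.999 |
| Optimal routing tree | 0.250 | 0.455 | 0.684 | ≤ 0.895 | ≤ 0.927 |

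## 5 Extension

### 5.1 Extension on Scalability

In the experiments of [1], every sample is a query against all the others.

**Corollary 7 (One-vs-All Retrieval).** *Under MCAR, for large $n$ and $d\ge C\log n$, $\varepsilon$-valid answers for all $n$ samples can be found in total time $O(dn^{1+\rho^*+\varepsilon})$, with probability at least $1-1/n$.*

To see this, number the samples in binary. For each bit position and bit value, index the samples having that value, using Theorem 4 with $\varepsilon/2$. Each sample queries the $\lceil\log_2n\rceil$ indexes that exclude it and pools their candidates. One of these indexes contains its best neighbor, and a union bound finishes the proof. Since $\rho^*<1$ for MIPS and NNS, the dependence on $n$ is subquadratic at every fixed missing rate.

### 5.2 Extension to Unbounded Euclidean Data

For unbounded data, one missing entry can hide an arbitrarily large distance, so some relaxation is necessary. As in robust nearest neighbor search [18], we allow a few features to be ignored. Let $|z|^2=\frac1d\sum_jz_j^2$. Let $|z|_{(\varepsilon)}$ be this norm after the $\lfloor\varepsilon d\rfloor$ entries of largest magnitude are set to zero.

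**Theorem 8 (Near Neighbors at Any Scale).** *Fix $c>1$, $p$ and $\varepsilon>0$, and let $\rho^*$ be the exponent of NNS. Let $n$ be large and $d\ge C\log n$. For any $R>0$ and arbitrary data in $\mathbb R^d$ under MCAR, there is an index with space $O(nd+n^{1+\rho^*+\varepsilon})$ and query time $O(dn^{\rho^*+\varepsilon})$ with the following guarantee. If some sample is within distance $R$ of $q$, then with probability at least $1-n^{-2}$ the answer $\hat x$ satisfies $|\hat x-q|_{(\varepsilon)}\le(c+\varepsilon)R$.*

The proof is in Appendix A.6. If $z=\hat x-q$ satisfies $\frac1d\sum_jz_j^4\le\beta|z|^4$, Cauchy–Schwarz shows that the ignored entries carry at most a fraction $\sqrt{\beta\varepsilon}$ of $|z|^2$. For small $\varepsilon$, the guarantee is then purely multiplicative.

### 5.3 Extension on Missing Mechanism

Call a mask *$\chi$-local* if each feature is observed with probability $p$, and the features split into $\chi$ groups with independent indicators inside each group. Segments or blocks of bounded size, dropped independently and uniformly over positions with wrap-around, give $\chi=O(1)$.

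Theorems 4 and 8 and Corollary 7 hold for independent $\chi$-local masks when $d\ge C\chi\log n$. Appendix A.4 is written in this generality.

## 6 Conclusion

For bounded data with randomly missing entries, the cost of searching with a routing tree is set by the hardest distribution of a single feature. The zero-filling exponent is optimal at moderate missing rates. At extreme rates, filters that use the mask raise the saving in the exponent from order $p$ to order $1/\log(1/p)$. We leave open a closed form for NNS above the threshold, practical constants, and lower bounds beyond trees.

## A Proof

### A.1 Proof of Lemma 1

For a law $T$ supported inside the support of $Q$, write $I=\mathrm{KL}(T\|Q)$, $I_X=\mathrm{KL}(T_X\|Q_X)$ and $I_Y=\mathrm{KL}(T_Y\|Q_Y)$. Consider the convex hull of the points

$$(I-\sigma'I_X,\ I-I_Y-\tau'I_X).$$

Suppose it misses the open negative quadrant. A separating line then gives $b\in[0,1]$ such that $I\ge aI_X+bI_Y$ for all $T$, where $a=(1-b)\sigma'+b\tau'$. Changing the first marginal of $Q$ while keeping the conditional law gives a $T$ with $I=I_X>0$. Hence $a\le1$.

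Given $F,G>0$, take $T\propto QF^aG^b$. By the Gibbs variational inequality,

$$\begin{aligned}\log\mathbb E_Q[F^aG^b]&=a\,\mathbb E_T\log F+b\,\mathbb E_T\log G-I\\&\le a(\mathbb E_T\log F-I_X)+b(\mathbb E_T\log G-I_Y)\le a\log\mathbb E_QF+b\log\mathbb E_QG.\end{aligned}$$

Thus $(a,b)\in\mathcal R(P)$. This contradicts (4), since $a>(1-b)\sigma+b\tau$.

So some finite convex combination lies in the open negative quadrant. By continuity, its weights and laws can be taken rational. Split $\ell$ positions into blocks proportional to the weights. Let $A$ consist of the words whose empirical law on each block is the corresponding $T_X$, and define $B$ likewise with $T_Y$.

The words of length $m$ with empirical law $T$ have total probability $\exp(-m\,\mathrm{KL}(T\|Q)+O(\log m))$. Writing bars for weighted averages, we get

$$Q_X^\ell(A)=e^{-\ell\bar I_X+o(\ell)},\qquad Q_Y^\ell(B)=e^{-\ell\bar I_Y+o(\ell)},\qquad Q^\ell(A\times B)\ge e^{-\ell\bar I+o(\ell)}.$$

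Both claims follow for a large, suitably divisible $\ell$. □

### A.2 Proof of Theorem 2

*The instance.* Draw the $x_i$ independently from $P_X^d$ and draw $i^*$ uniformly. Draw $q$ so that $(x_{i^*},q)\sim P^d$. Choose $\varepsilon_0$ with $(\lambda+2)\varepsilon_0<\Gamma(P)$.

For large $C$, Hoeffding's inequality gives the following with probability at least $7/8$:

$$K(x_{i^*},q)\le\mathbb E_P\kappa+\varepsilon_0,\qquad K(x_i,q)\ge\mathbb E_{P^\otimes}\kappa-\varepsilon_0\quad(i\ne i^*).$$

On this event only $i^*$ can be $\varepsilon_0$-valid. Hence a visited node lists $i^*$ with probability at least $3/8$.

*Few samples are exceptional for any node.* Fix the randomness of the scheme and put $Q=P^o$. Let $B_v$ be the set of observed queries that visit a node $v$. It is determined by the labels and child positions above $v$. It therefore belongs to a family of at most $\sum_{k\le w}(w2^w)^k\le2^{3w^2}$ sets, and this family does not depend on the database.

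For $B$ in the family, define

$$\pi_B(x)=\Pr(q^o\in B\mid x_{i^*}^o=x),\qquad t_B=n^{1-a}Q_Y^d(B)^b,\qquad A_B=\{x:\pi_B(x)>t_B\}.$$

Applying (3) one feature at a time gives $Q^d(A\times B)\le Q_X^d(A)^aQ_Y^d(B)^b$ for all sets $A$. If $Q_X^d(A_B)>0$, then

$$t_B\,Q_X^d(A_B)<Q^d(A_B\times B)\le Q_X^d(A_B)^aQ_Y^d(B)^b,$$

which forces $Q_X^d(A_B)<1/n$.

Thus $E_B=\{i:x_i^o\in A_B\}$ has at least $k$ elements with probability at most $1/k!\le2^{1-k}$. By a union bound, with probability at least $15/16$ we have $|E_B|\le8w^2$ for every $B$ in the family.

*Charging each success to a node.* On that event, let $L_v$ be the union of the candidate list of $v$ and the sets $E_{B_{v'}}$ over all children $v'$ of $v$, with $E_{B_v}$ removed. Then $|L_v|\le9w^3$.

Suppose a visited node lists $i^*$, and consider the path from the root to it. At the root $t_B\ge1$, so $E_B$ is empty. If $i^*$ lies in no $E_{B_v}$ along the path, then $i^*\in L_v$ for the last node. Otherwise $i^*\in L_v$ for the parent $v$ of the first node where it does. In both cases, some $v$ has $i^*\in L_v$ and $q^o\in B_v$.

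Given the observed database, $i^*$ is uniform, and $\pi_{B_v}(x_i^o)\le t_{B_v}$ for $i\in L_v$. The conditional probability of this outcome is therefore at most

$$\frac1n\sum_v|L_v|\,t_{B_v}\le9w^3n^{-a}\Big(\sum_v1\Big)^{1-b}\Big(\sum_vQ_Y^d(B_v)\Big)^b.$$

The last sum is the expected number of nodes visited by a query drawn independently of the database. Taking expectations and using Hölder's inequality again gives

$$\tfrac14\le\tfrac38-\tfrac1{16}\le9w^3n^{-a}S^{1-b}T^b.\qquad\square$$

### A.3 Proof of Theorem 3

**(i)** The ratio defining $\varphi_p$ extends to a jointly continuous function of $u\ge2$ and $t\in[0,\infty]$. Its value is $p(u-1)$ at $t=0$ and $p^{2/u}$ at $t=\infty$. For each $t$ it is strictly increasing in $u$. Hence $\varphi_p$ is continuous and increases strictly from $\varphi_p(2)=p$ to infinity. This gives the root $u_*$ and its continuity.

Identify $*$ with $0$. Under $W_\alpha^o$,

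$$\mathbb E[f(X^o)g(Y^o)]=\mathbb Ef\,\mathbb Eg+\alpha\,\mathbb E[fZ]\,\mathbb E[gZ], \tag{A.1}$$

where $f$ and $g$ on the right are evaluated at $Z$. The ribbon is symmetric and convex, so $a+b$ is maximized on the diagonal.

Let $a=1-1/u$. The form (A.1) is positive semi-definite and has a nonnegative kernel. So $(a,a)$ lies in the ribbon if and only if

$$(\mathbb Ef)^2+\alpha(\mathbb E[fZ])^2\le\|f\|_{1/a}^2\quad\text{for all real }f.$$

By the duality of $L^{1/a}$ and $L^u$, this means $\|y_1+\sqrt\alpha\,y_2Z\|_u\le1$ for all unit vectors $(y_1,y_2)$. Equivalently,

$$\mathbb E|1+tZ|^u\le(1+t^2/\alpha)^{u/2}\quad\text{for all }t>0. \tag{A.2}$$

This holds exactly when $u\le u_*$, so $\rho(W_\alpha)=1-2/u_*$.

**(ii)** Put $u=1+1/(p\alpha)$ and $v=p(u-1)=1/\alpha>1$. Then $1-2/u=\rho_{\rm fill}$ and $\varphi_p(u)\ge v$, so $\rho_0\le\rho_{\rm fill}$. Equality holds exactly when (A.2) holds at this $u$. With $\Psi_u(t)=\frac12(|1+t|^u+|1-t|^u)$, that inequality reads

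$$1-p+p\Psi_u(t)\le(1+vt^2)^{u/2}. \tag{A.3}$$

The coefficients of $t^2$ agree. Comparing those of $t^4$ shows that (A.3) requires $u-3\le3v$, which is the condition $p\ge1/(3+2\alpha)$. We now assume this condition and prove (A.3).

*Case $u\le6$.* Put $m=u/2-1\in(0,2]$. Both sides of (A.3) have value $1$ and derivative $0$ at $t=0$. Comparing second derivatives, it suffices to prove

$$\Psi_{2m}(t)\le(1+vt^2)^m\Big(1+\frac{2mvt^2}{1+vt^2}\Big).$$

The right side increases with $v$, so we may take $v=1$. Let $y=2t/(1+t^2)$. By convexity in $m$ on $[0,2]$,

$$\frac{\Psi_{2m}(t)}{(1+t^2)^m}=\frac{(1+y)^m+(1-y)^m}2\le1+\frac{my^2}2\le1+\frac{2mt^2}{1+t^2}.$$

*Case $u>6$.* Let $g_1,g_2$ be independent standard Gaussians. Reweight their law by $|g_1|^u/\mathbb E|g_1|^u$ and put $U=\sqrt v\,g_2/g_1$. Then $U$ is symmetric, and

$$\mathbb E|1+tU|^u=(1+vt^2)^{u/2},\qquad\mathbb EU^2=p,\qquad\mathbb EU^4=\frac{3vp}{u-3}\ge p.$$

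Let $\psi(y)=\Psi_u(t\sqrt y)$. For an even $C^2$ function $\Phi$, we have $\frac{d}{dy}\Phi(\sqrt y)=\frac12\int_0^1\Phi''(s\sqrt y)\,ds$. Since $\Psi_u^{(4)}$ and $\Psi_u^{(6)}$ are nonnegative, iterating this identity gives $\psi''\ge0$ and $\psi'''\ge0$.

Let $h$ be the quadratic that matches $\psi$ at $0$, and matches $\psi$ and $\psi'$ at $1$. Its leading coefficient is nonnegative because $\psi''\ge0$. The interpolation remainder is a value of $\psi'''$ times $y(y-1)^2/6$, so $h\le\psi$ on $[0,\infty)$. Since $\mathbb EZ^2=\mathbb EZ^4=p$,

$$\mathbb E\psi(Z^2)=\mathbb Eh(Z^2)\le\mathbb Eh(U^2)\le\mathbb E\psi(U^2).$$

This is (A.3).

**(iii)** Taking $t=\alpha$ in (A.2) gives $\frac p2(1+\alpha)^{u_*}\le(1+\alpha)^{u_*/2}$, which is the stated bound.

For the converse, let $m\ge1$ be an integer with $p(m+1)(1+\alpha)^m\le1$. Vandermonde's identity and log-concavity give $\binom{2m}{2k}\le(m+1)\binom mk^2$. Also $\binom mk\alpha^k\le(1+\alpha)^m$. Hence

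$$p\binom{2m}{2k}\le\binom mk\alpha^{-k}\qquad(1\le k\le m).$$

So (A.2) holds coefficient by coefficient for $u=2m$, and $1-\rho_0\le1/m$. As $p\to0$, we can take $m\sim\log(1/p)/\log(1+\alpha)$. □

### A.4 Proof of Theorem 4

We treat independent $\chi$-local masks; MCAR is the case $\chi=1$. Put $\sigma'=\sigma+\varepsilon/2$, $\tau'=\tau+\varepsilon/2$ and $\varepsilon_1=\varepsilon/8$.

Choose the grid so that rounding changes $\kappa$ by at most $\varepsilon/(4\lambda)$. It then suffices to find a $4\varepsilon_1$-valid answer for the rounded data, which we use from now on. Let $i^*$ minimize $K(x_i,q)$, with value $K^*$. Call a sample *acceptable* if it is $2\varepsilon_1$-valid. In particular, $i^*$ is acceptable.

**Step 1: The filter bank.** The laws on $\mathcal A^2$ with $\Gamma\ge\varepsilon_1$ form a compact set $\mathcal P$ of hard laws. For $P\in\mathcal P$, take the filter of Lemma 1. By continuity, there are numbers $x\in(0,1)$ and $y,z,\delta_P>0$ with $z>x^{\sigma'}$ and $z>yx^{\tau'}$, such that

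$$(\nu_1\otimes\dots\otimes\nu_\ell)(A)\le x,\qquad Q_Y^\ell(B)\le y,\qquad Q^\ell(A\times B)\ge z$$

whenever $Q$ is within $2\delta_P$ of $P^o$ and every $\nu_t$ is within $2\delta_P$ of $P_X^o$.

Cover $\mathcal P$ by finitely many balls with centers $P$ and radii $\delta_P$. Let $\delta_0$ be the least of these radii. Fix a small $\delta\le\min(\delta_0/3,\varepsilon_1)$. This determines $H$, and we put $\xi=\delta^2/(H|\mathcal O|)$.

Replace each of the finitely many filters by its $m$-fold product, and set

$$\theta=2x^m,\qquad N=\lceil10z^{-m}\rceil,\qquad V=10Ny^m.$$

Erasure and marginalization do not increase distances between laws. So for every $P\in\mathcal P$, some filter $k$ satisfies

$$\Big(\bigotimes_t\nu_t\Big)(A_k)\le\frac{\theta_k}2,\qquad N_kQ_Y^{\ell_k}(B_k)\le\frac{V_k}{10},\qquad N_kQ^{\ell_k}(A_k\times B_k)\ge10 \tag{A.4}$$

for all $Q$ within $3\delta$ of $P^o$ and all $\nu_t$ within $3\delta$ of $P_X^o$.

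Put $\eta=\frac12(1-2^{-\min(\sigma',\tau')})$. For large $m$, every $\theta_k\le1/2$, and

$$H\sum_kN_k\theta_k^{\sigma'}\le\eta,\qquad H\sum_kV_k\theta_k^{\tau'}\le\eta. \tag{A.5}$$

Finally, choose $\gamma\in(0,1)$ small in terms of all previous constants, and put $L=\lceil(\sigma'+3)\gamma^{-1}\log n\rceil$.

**Step 2: Space and time.** We always have $\|e_i-\mu\|^2\le2$. When $i$ enters a pivot child with center $\mu'$,

$$\|e_i-\mu'\|^2\le\|e_i-\mu\|^2-\gamma^2+\gamma^2/2.$$

A path therefore contains at most $h=\lfloor4/\gamma^2\rfloor$ pivot edges.

Set $C_{-1}=0$ and $C_s=(1+LC_{s-1})/\eta$. Consider a subtree with root set $D$ and at most $s$ pivot edges on each path. By (A.5) and induction on $|D|$, the sum of $|D_v|$ over its nodes is at most

$$|D|+LC_{s-1}|D|^{\sigma'}+(2^{-\sigma'}+\eta)C_s|D|^{\sigma'}\le C_s|D|^{\sigma'}.$$

The same induction bounds the number of visited nodes by $C_s|D|^{\tau'}$. Since $h$ is constant, $C_h$ is polylogarithmic in $n$.

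A node stores $O(L)$ words, because its center is not needed for searching. It takes time $O(Ld|D|)$ to build and $O(Ld)$ to visit. The depth is at most $h+\log_2n$, and routing uses only the stored tuples and child types. Joining the trees under one root gives all the resource claims.

**Step 3: The masks.** For a $\chi$-local set $M$ of observed features and a fixed $S\subseteq[d]$, the Hoeffding bound for partly dependent variables [19] gives

$$\Pr\big(\big||S\cap M|-p|S|\big|>td\big)\le2e^{-2t^2d/\chi}.$$

Applying it to $S$ and then to $S\cap M$ also controls the intersection with a second, independent mask.

Call a class *heavy* if $|J|\ge\delta d/H$. Let $P_J$ be the empirical law of $(x_{i^*j},q_j)$ over $j\in J$. Let $Q_J$ be the empirical law of the observed pairs. We require:

- **(E1)** $|K_i^o-K(x_i,q)|\le\delta$ for all $i$.
- **(E2)** $\|Q_J-P_J^o\|_1\le\delta$ for every heavy class of every center formed from a sequence of at most $h$ pivots other than $i^*$.

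There are $n^{O(1)}$ such centers, and each is independent of the masks of $x_{i^*}$ and $q$. Apply the tail bound to the sets of features on which the complete pair takes a given value, intersected with $J$ for (E2). For large $C$, a union bound shows that both conditions hold with probability at least $1-n^{-4}$. Fix such masks.

**Step 4: Regularity of a node.** At a node, consider the set of acceptable samples in $D$, and the sets

$$\{z\in D:\langle e_i-\mu,e_z-\mu\rangle\ge\gamma\},\qquad i\in D.$$

Call the node *faulty* if one of these sets has at least $\gamma|D|$ elements but contains no pivot. This has probability at most $2|D|e^{-\gamma L}$. By Step 2, a tree contains a faulty node with probability $o(1)$.

At a non-faulty node, each $i\in D_0$ has centered inner product at least $\gamma$ with fewer than $\gamma|D|$ samples. All centered inner products are at most $2$. Expanding the square gives

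$$\Big\|\frac1{|D|}\sum_{i\in D_0}w_i(e_i-\mu)\Big\|^2\le3\gamma\quad\text{for all weights }w_i\in[0,1]. \tag{A.6}$$

Fix a class $J$, a symbol $o$ and a sign. Let $w$ indicate the outliers of that kind, and pair the vector in (A.6) with the indicator of $J\times\{o\}$, which has norm at most $1$. This shows that there are at most $\sqrt{3\gamma}\,|D|/\xi$ such outliers. For small $\gamma$, the remainder child of a non-faulty node is therefore never discarded.

**Step 5: Finding a hard class.** Consider a non-faulty node with no acceptable pivot. Suppose that $|D_0|>|D|/2$, that $i^*\in D_0$, and that $i^*$ is not an outlier.

Pivots do not pass to children, so the center was formed without $i^*$ and (E2) applies. Let $J$ be heavy and $j\in J$. Then $\mu_j$ is within $\delta$ of the average of the center over $J$. That average is within $|\mathcal O|\xi d/|J|\le\delta$ of $(Q_J)_X$, because $i^*$ is not an outlier. Hence

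$$\|\mu_j-(P_J^o)_X\|_1\le3\delta\qquad(j\in J). \tag{A.7}$$

The score $K_i^o$ is a bounded linear function of $e_i$. By (A.6) with $w\equiv1$, its average over $D_0$ is within $O(\sqrt\gamma)$ of its value at $\mu$. The classes that are not heavy contain at most $\delta d$ features in total. Using (E1), (E2) and (A.7), we obtain

$$\frac1{|D_0|}\sum_{i\in D_0}K(x_i,q)=\sum_J\frac{|J|}d\,\mathbb E_{P_J^\otimes}\kappa+O(\delta+\sqrt\gamma).$$

The implied constants depend only on the task, $p$ and the grid.

Fewer than $\gamma|D|$ samples of $D$ are acceptable, so the left side is at least $\lambda K^*+\Delta+2\varepsilon_1-O(\gamma)$. Also $K^*=\sum_J\frac{|J|}d\mathbb E_{P_J}\kappa$. It follows that

$$\sum_J\frac{|J|}d\,\Gamma(P_J)\ge2\varepsilon_1-O(\delta+\sqrt\gamma).$$

For small $\delta$ and $\gamma$, some heavy class $J$ therefore has $P_J\in\mathcal P$. Let $k$ be its filter from (A.4), and write $\ell=\ell_k$.

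Draw a tuple $(j_1,\dots,j_\ell)$ from $J$ and fix a word $(o_1,\dots,o_\ell)$. In the expression

$$\frac1{|D|}\sum_{i\in D_0}\prod_te_{ij_t}(o_t),$$

replace the factors by $\mu_{j_t}(o_t)$ one at a time. At step $t$, the other factors form weights in $[0,1]$ that do not depend on $j_t$. By (A.6) and Cauchy–Schwarz, the expected absolute change is at most $\sqrt{3\gamma d/|J|}\le\sqrt{3\gamma H/\delta}$.

Now sum over the words of $A_k$. By (A.4), (A.7) and Markov's inequality, the child of this tuple is discarded with probability at most

$$\frac2{\theta_k}\,\ell\,|\mathcal O|^\ell\sqrt{3\gamma H/\delta}\le\frac5{N_k},$$

provided $\gamma$ is small. The tuple accepts both $x_{i^*}^o$ and $q^o$ with probability $Q_J^\ell(A_k\times B_k)\ge10/N_k$. So with probability at least $5/N_k$, it accepts both and its child is kept.

**Step 6: Success probability.** Say that a subtree *succeeds* if it contains a faulty node, or if a search started at its root collects an acceptable candidate. We show by induction on $|D|$ that a subtree with $i^*\in D$ succeeds with probability at least $1/2$.

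Condition on the pivots. If the node is faulty or has an acceptable pivot, the subtree succeeds. If $i^*$ enters a pivot child or the remainder child, the induction hypothesis applies. Otherwise we are in the situation of Step 5.

There, each of the $N_k$ tuples independently has probability at least $5/(2N_k)$ of accepting the query and having a child that succeeds. By (A.4) and Markov's inequality, more than $V_k$ tuples accept the query with probability at most $1/10$. The failure probability is thus at most $e^{-5/2}+1/10<1/2$, which completes the induction.

By Step 4, each tree yields an acceptable candidate with probability at least $1/2-o(1)$. With $O(\log n)$ trees, all of them fail with probability at most $n^{-4}$. By (E1), the candidate returned is then $(2\varepsilon_1+2\delta)$-valid, and $2\varepsilon_1+2\delta\le4\varepsilon_1$. □

### A.5 Proof of Theorem 6

A law is hard for MIPS exactly when $\mathrm{Cov}(X,Y)>\alpha$. It is hard for NNS exactly when $2\,\mathrm{Cov}(X,Y)>\alpha\,\mathbb E_{P^\otimes}(X-Y)^2$. In both cases its correlation coefficient exceeds $\alpha$.

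For both tasks, $W_{\alpha'}$ is hard whenever $\alpha<\alpha'<1$. Theorem 3(i) therefore gives $\rho^*\ge\rho_0(\alpha,p)$. For the upper bounds, fix a hard law $P$ and a point $(a,b)\in\mathcal R(P)$ with $a+b>1$.

**Step 1: $\rho^*\le\rho_{\rm fill}$ for both tasks.** Center $X$ and $Y$, replace missing values by $0$, and scale to unit variance. The resulting variables $\tilde X,\tilde Y$ have correlation at least $p\alpha$.

Insert $F=e^{x\tilde X}$ and $G=e^{y\tilde Y}$ in (3) and expand to second order in $(x,y)$. This gives

$$(p\alpha)^2\le\frac{(1-a)(1-b)}{ab}=1-\frac{a+b-1}{ab}\le\Big(\frac{2-a-b}{a+b}\Big)^2,$$

where the last step uses $ab\le(a+b)^2/4$. Thus $a,b<1$ and $a+b-1\le\rho_{\rm fill}$. With Theorem 3(ii), this proves part (ii), and part (i) when $p\ge1/3$.

**Step 2: Binary data are the worst case for MIPS.** Let $p<1/3$, and suppose that $a+b-1>\rho_0$. Since

$$\mathbb E(1+tZ)^4=1+6pt^2+pt^4\le(1+t^2)^2,$$

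we have $u_*\ge4$ and $\rho_0\ge1/2$. Hence $s=1/a$ and $s'=1/b$ lie in $(1,2)$.

The point $(a,b)$ is outside $\mathcal R(W_\alpha)$. Among nonnegative $f,g$ on $\{-1,0,1\}$ with $\mathbb Ef(Z)=\mathbb Eg(Z)=1$, choose a maximizer of

$$\Lambda=\frac{1+\theta}{\|f\|_s\|g\|_{s'}},\qquad\theta=\alpha\beta\beta',\quad\beta=\mathbb E[fZ],\quad\beta'=\mathbb E[gZ].$$

By (A.1), $\Lambda>1$, so $\theta>0$. After a reflection we may assume $\beta,\beta'>0$. The equality case of Hölder's inequality gives $f^{s-1}\propto1+kZ$, where $k=\alpha\beta'\in(0,1)$. Therefore

$$\tilde\beta:=\frac{\mathbb E[f^sZ]}{\mathbb Ef^s}=\beta\,\frac{1+kh}{1+\theta},\qquad h=\frac{f(1)+f(-1)}{f(1)-f(-1)}=\coth\frac{\operatorname{artanh}k}{s-1}.$$

We have $kh\ge k\ge\theta$. Since $\tanh$ is concave on $[0,\infty)$ and $s-1<1$, we also have $kh\ge s-1$. Hence $\tilde\beta\ge\beta$ and $\tilde\beta^2/s\ge\beta^2/(1+\theta)$. The function $-\log(1-y)/y$ is increasing, so

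$$(1-m^2\tilde\beta^2)^{1/s}\le(1-m^2\beta^2)^{1/(1+\theta)}\qquad(|m|\le1). \tag{A.8}$$

The same argument applies to $g$.

We now transfer these functions to $P$. Define

$$f_\pm(*)=f(0),\qquad f_\pm(x)=\frac{1\pm x}2f(1)+\frac{1\mp x}2f(-1),$$

and define $g_\pm$ likewise. Let $m=\mathbb EX$ and $m'=\mathbb EY$. Then $\mathbb E[f_\pm(X^o)\mid X]=1\pm\beta X$. Using $\mathrm{Cov}(X,Y)>\alpha$ and the convexity of $y^s$, we get

$$\mathbb E[f_\pm g_\pm]\ge(1\pm m\beta)(1\pm m'\beta')+\theta,\qquad\|f_\pm\|_s\le\|f\|_s(1\pm m\tilde\beta)^{1/s}.$$

Put $\omega=\sqrt{(1-m^2\beta^2)(1-m'^2\beta'^2)}$. Cauchy–Schwarz and the weighted AM–GM inequality give

$$\sqrt{\mathbb E[f_+g_+]\,\mathbb E[f_-g_-]}\ge\omega+\theta\ge(1+\theta)\,\omega^{1/(1+\theta)}.$$

On the other hand, (A.8) gives

$$\sqrt{\|f_+\|_s\|f_-\|_s\|g_+\|_{s'}\|g_-\|_{s'}}\le\|f\|_s\|g\|_{s'}\,\omega^{1/(1+\theta)}.$$

So for one of the two signs, $\mathbb E[f_\pm g_\pm]\ge\Lambda\|f_\pm\|_s\|g_\pm\|_{s'}$. Since $\Lambda>1$, this contradicts (3) with $F=f_\pm^s$ and $G=g_\pm^{s'}$. Part (i) follows, and Theorem 3(iii) gives part (iii) for MIPS.

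**Step 3: NNS as $p\to0$.** Standardize $X$ and $Y$, so that $\mathbb EXY>\alpha$. Put $\eta=2-a-b$ and $M=p^{-\eta}$. Applying (3) to functions that vanish at $*$ gives

$$\mathbb E[F(X)^aG(Y)^b]\le M\,(\mathbb EF(X))^a(\mathbb EG(Y))^b. \tag{A.9}$$

We show that $M\ge1+\alpha-o(1)$, uniformly in $P$ and $(a,b)$. We may assume $M\le2$ and $p\le1/16$. Then $\eta\le\eta_p:=\log2/\log(1/p)\le1/4$.

Since $a,b\ge3/4$, (A.9) gives $|\mathrm{Cov}(f(X),g(Y))|\le3\|f\|_{4/3}\|g\|_{4/3}$. Let $\bar X,\bar Y$ be $X,Y$ clipped to $[-t,t]$. Both clipping errors have $L^{4/3}$ norm at most $t^{-1/2}$, so

$$\mathrm{Cov}(\bar X,\bar Y)\ge\alpha-6t^{-1/2}.$$

Let the events $\{\bar X>x\}$ and $\{\bar Y>y\}$ have probabilities $\pi$ and $\pi'$. By (A.9), their intersection has probability at most $M(\pi\pi')^{1-\eta}\le M(\pi\pi'+\eta)$. The same bound applies to their complements. The covariance of their indicators is therefore at most

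$$(M-1)\min\{\pi\pi',(1-\pi)(1-\pi')\}+2\eta.$$

Integrate over $(x,y)\in[-t,t]^2$ using Hoeffding's covariance identity. The integral of the minimum equals minus the covariance of $\bar X$ and $\bar Y$ under the countermonotone coupling, so it is at most $1$. Hence

$$\alpha-6t^{-1/2}\le M-1+8\eta_pt^2.$$

Taking $t=\eta_p^{-2/5}$ gives $M\ge1+\alpha-14\eta_p^{1/5}$. It follows that

$$1-\rho^*\ge(1-o(1))\frac{\log(1+\alpha)}{\log(1/p)}.$$

The reverse bound follows from $\rho^*\ge\rho_0$ and Theorem 3(iii). □

### A.6 Proof of Theorem 8

Fix a small $s\in(0,1)$. Apply to feature $j$ the random Fourier map [20]

$$x\mapsto\cos(s\,g_jx/R+\phi_j),$$

with independent standard Gaussian $g_j$ and uniform phases $\phi_j$. This map acts on one feature at a time, so it preserves the masks. Its values lie in $[-1,1]$.

Consider two vectors with difference $z$, and put $v_j=s^2z_j^2/(2R^2)$. The expected squared distance of their images is $\frac1d\sum_j(1-e^{-v_j})$, which is at most $s^2/2$ when $|z|\le R$. Fix $\varepsilon'\in(0,\varepsilon)$. For large $C$, Hoeffding's inequality shows that all $n$ squared distances to the query are within $\varepsilon'$ of their means, with probability at least $1-n^{-3}$.

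Apply Theorem 4 for NNS to the images, with slack $\varepsilon'$. If $\varepsilon'$ is small in terms of $s$, the difference $z=\hat x-q$ satisfies

$$\frac1d\sum_j(1-e^{-v_j})\le\frac{c^2s^2}2+(c^2+2)\varepsilon'\le(1+s)\frac{c^2s^2}2.$$

The features with $v_j>s$ thus form a fraction at most $c^2s^2/(1-e^{-s})\le2c^2s$. On the other features, $1-e^{-v_j}\ge(1-s)v_j$. If $2c^2s\le\varepsilon$, we conclude that

$$|z|_{(\varepsilon)}^2\le\frac{1+s}{1-s}\,c^2R^2,$$

and the right side is at most $(c+\varepsilon)^2R^2$ for small $s$. □
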